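# A Dichotomy for Soft Agreement Constraints in Pruned LP Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured SVMs are often trained through a linear programming relaxation in which overlapping local beliefs must agree. Meshi, Srebro and Hazan showed that agreement can be replaced by a quadratic penalty of polynomial strength when every labeling is allowed. Many applications, however, forbid some labelings. We determine the kinds of output constraints for which the guarantee survives. We consider finite constraint languages containing equality, and relaxations with clusters of bounded size that are *pruned*: local assignments that extend to no feasible output are removed. If the language has an idempotent cyclic polymorphism, every such relaxation of size $q$ has optimal messages at most $O(q^2)$ times the largest score, so a polynomial penalty suffices. Otherwise, at every sufficiently high fixed Sherali–Adams level, some instances require exponentially large messages, and an exponentially strong penalty to reach inverse-polynomial accuracy. Both statements are unconditional, and the dividing line is that of the dichotomy theorem for constraint satisfaction.

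## 1 Introduction

The outputs of a structured predictor often have to obey rules. A label may imply its parent in a taxonomy, two labels may exclude each other, and extracted relations may have to respect the types of their arguments (Chang et al., 2012; Deng et al., 2014). Finding the best feasible output is usually NP-hard, even when finding some feasible output is easy. Training therefore relies on linear programming (LP) relaxations, which keep a belief for each small cluster of variables and require overlapping beliefs to agree.

Meshi et al. (2015) made this approach faster by charging a quadratic penalty for disagreement. Each cluster can then be updated separately. They bound the resulting error by showing that the Lagrange multipliers of the agreement constraints, known as *messages*, can be chosen small. Their bound grows with the largest score in the model. A forbidden assignment has score $-\infty$, so the bound says nothing about models with rules.

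One obstacle is easy to see. A cluster may contain assignments that occur in no feasible output, and a tiny belief in such an assignment can be amplified exponentially (Section 6). The natural remedy is to prune these assignments before training. A second obstacle remains after pruning. The surviving assignments may satisfy linear identities, and identities in different clusters may combine into an ill-conditioned system.

In this work we determine when the second obstacle occurs. Fix a finite language of allowed rules, including equality. Call it *Taylor* if it has an idempotent cyclic polymorphism (Section 3). Unless P = NP, these are exactly the languages for which one can efficiently decide whether a partial output has a feasible completion. We prove the following.

- For a Taylor language, every pruned relaxation with bounded clusters has polynomially bounded messages, for arbitrary scores. The exponent is 2 for all languages and cluster sizes, and the relaxation need not be tight.
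- For every other language, pruned Sherali–Adams relaxations of every sufficiently high fixed level require exponential messages on some instances.

Thus the boundary of the constraint satisfaction dichotomy is also a boundary in numerical conditioning. On the Taylor side we obtain a polynomial bound for training with soft constraints. The main tool is a direct sum decomposition of the real functions on a finite algebra with cyclic operations, which turns the agreement constraints into flow problems on graphs.

## 2 Related Work

Soft agreement constraints were used for inference by Belanger et al. (2014) and for learning by Meshi et al. (2015). The latter adapt a bound on messages from Meshi et al. (2012), whose proof needs all local assignments to be available. Augmented Lagrangian methods can handle logical factors (Martins et al., 2015) and general intersections of polytopes (Gidel et al., 2018). Their rates involve quantities such as the norm of an optimal multiplier, or an error-bound constant in the sense of Hoffman (1952). We study when these two quantities are polynomial.

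Negative results are known when the constraints are unrestricted. Průša and Werner (2015) encode arbitrary linear programs in the local marginal polytope. Göös et al. (2022) give unsatisfiable formulas whose low-degree Sherali–Adams refutations exist but need exponential coefficients. Our lower bound differs in that the instances are feasible and the relaxation is given every true constraint on each cluster. It uses the idea of evaluating a counting formula at a non-integer parameter, which goes back at least to Grigoriev (2001).

Polymorphisms determine the complexity of constraint satisfaction (Bulatov, 2017; Zhuk, 2020), and their fractional versions determine when LP relaxations are tight (Kolmogorov et al., 2015; Thapper and Živný, 2017). We know of no earlier classification of languages by the conditioning of their relaxations.

One step of our upper bound controls a certificate by evaluating it at feasible solutions, following Raghavendra and Weitz (2017). They obtain polynomial *bit length* for sum-of-squares proofs, whereas a penalty method needs polynomial *magnitude*. Additive identities on a relation are closely related to the Abelian embeddings of Bhangale et al. (2022). They also underlie the bounded-degree ideal membership problem, which has been solved for several particular polymorphisms (Mastrolilli, 2019; Bulatov and Rafiey, 2022). Corollary 4.4 solves its decision version over the rationals for all Taylor languages.

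## 3 Problem Formulation

**Output constraints.** Let $D$ be a finite set of labels. A *language* $\Gamma$ is a finite set of relations on $D$, which we always assume to contain equality. An *instance* applies relations of $\Gamma$ to tuples of the variables $y_1,\dots,y_n$. Its solutions form the set $\mathcal Y\subseteq D^n$ of *feasible outputs*. We consider only instances with $\mathcal Y\ne\emptyset$.

An operation $t:D^p\to D$ is a *polymorphism* of $\Gamma$ if applying it coordinatewise to $p$ tuples of any relation in $\Gamma$ gives a tuple of that relation. It is *idempotent* if $t(a,\dots,a)=a$ for all $a$. It is *cyclic* if $p\ge2$ and $t(a_1,\dots,a_p)=t(a_2,\dots,a_p,a_1)$ for all arguments. We call $\Gamma$ a *Taylor language* if it has an idempotent cyclic polymorphism.

We use three published facts.

- **(F1)** A Taylor language has an idempotent cyclic polymorphism of every prime arity $p>|D|$ (Barto and Kozik, 2012).
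- **(F2)** For a fixed Taylor language, one can decide in polynomial time whether a partial assignment extends to a solution. For every other language this problem is NP-complete (Bulatov, 2017; Zhuk, 2020).
- **(F3)** Suppose that $\Gamma$ is not Taylor, and let $\Lambda$ be any language on a finite set $E$. Then there are $d\ge1$, a set $B\subseteq D^d$ and a surjection $\pi:B\to E$ with the following property. The preimage of each relation of $\Lambda$ is defined by an existentially quantified conjunction of relations of $\Gamma$ and conditions $y=a$ with $a\in D$ (Bulatov et al., 2005; Barto and Kozik, 2012; see Barto et al., 2017).

**Relaxations.** A relaxation consists of *clusters* $\alpha\subseteq\{1,\dots,n\}$ of size at most $k$, and *links* $(\alpha,\beta)$ between clusters with $\beta\subset\alpha$. Its size $q$ is the number of clusters plus the number of links. The usual first-order relaxation links each factor to its variables. The *level-$k$* Sherali–Adams relaxation takes all nonempty sets of at most $k$ variables and all possible links, so $q=O(n^k)$.

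Each cluster has a table $R_\alpha\subseteq D^\alpha$ of allowed assignments. The relaxation is *pruned* if

$$R_\alpha=\{y_\alpha: y\in\mathcal Y\}\qquad\text{for all }\alpha .$$

Let $\mathcal S$ be the set of families $\mu=(\mu_\alpha)$ in which $\mu_\alpha$ is a distribution on $R_\alpha$. Disagreement is measured by

$$(A\mu)_{\alpha\beta}(y_\beta)=\mu_\alpha(y_\beta)-\mu_\beta(y_\beta),\qquad y_\beta\in R_\beta,$$

where $\mu_\alpha(y_\beta)$ denotes a marginal. Given real scores $\theta_\alpha:R_\alpha\to\mathbb R$, the hard and soft values are

$$V(\theta)=\max_{\mu\in\mathcal S,\ A\mu=0}\theta^\top\mu,\qquad V_\rho(\theta)=\max_{\mu\in\mathcal S}\ \theta^\top\mu-\frac1{2\rho}\|A\mu\|_2^2 . \tag{1}$$

By LP duality,

$$V(\theta)=\min_\delta\sigma(\delta),\qquad \sigma(\delta)=\sum_\alpha\max_{y_\alpha\in R_\alpha}(\theta-A^\top\delta)_\alpha(y_\alpha). \tag{2}$$

We call a minimizer $\delta$ a vector of *optimal messages*. Writing $\theta=(\theta-A^\top\delta)+A^\top\delta$ shows that optimal messages satisfy

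$$\theta^\top\mu\le V(\theta)+\delta^\top A\mu\qquad\text{for all }\mu\in\mathcal S. \tag{3}$$

Completing the square then gives

$$0\le V_\rho(\theta)-V(\theta)\le\frac\rho2\|\delta\|_2^2 . \tag{4}$$

**Training.** Each of $M$ examples has its own instance, relaxation and feasible true output. Its scores are $\theta^{(m)}_\alpha(w)=w^\top\psi^{(m)}_\alpha+\Delta^{(m)}_\alpha$. The feature differences $\psi_\alpha^{(m)}$ and the losses $\Delta_\alpha^{(m)}$ vanish at the true output. The relaxed structured SVM minimizes

$$g(w)=\frac\lambda2\|w\|_2^2+\frac1M\sum_m V\big(\theta^{(m)}(w)\big).$$

The soft objective $g_\rho$ has $V_\rho$ in place of $V$. Our $\rho$ is normalized per example, so it equals $M$ times the parameter of Meshi et al. (2015).

## 4 Soft Agreement with Constrained Outputs

For the first-order relaxation with full tables $R_\alpha=D^\alpha$, Meshi et al. (2015) obtain optimal messages of norm $O(q\|\theta\|_\infty)$. Our first result gives a polynomial bound for every Taylor language.

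**Theorem 4.1.** *There is a constant $C$, depending only on $|D|$ and $k$, such that the following holds. Take any instance of a Taylor language, any pruned relaxation of size $q$ with clusters of size at most $k$, and any scores $\theta$.*

*(a) There are optimal messages with $\|\delta\|_\infty\le Cq^2\|\theta\|_\infty$.*

*(b) For every $\mu\in\mathcal S$ there is $\mu'\in\mathcal S$ with $A\mu'=0$ and $\|\mu-\mu'\|_1\le Cq^2\|A\mu\|_1$.*

*(c) For every $\rho>0$ we have $0\le V_\rho(\theta)-V(\theta)\le\frac\rho2\,Cq^5\|\theta\|_\infty^2$.*

Appendix B contains the proof. Part (b) is a polynomial Hoffman bound for the local marginal polytope. By (3), part (a) also shows that an $\ell_1$ penalty of weight $Cq^2\|\theta\|_\infty$ gives exactly the hard value. The polymorphism only has to preserve the output constraints, and nothing is assumed about the scores.

The next result shows that the guarantee holds for no other language.

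**Theorem 4.2.** *Suppose that $\Gamma$ is not Taylor. There is $k_0$ such that, for every $k\ge k_0$, there is $c>0$ with the following property. For arbitrarily large $n$ there are a feasible instance with $n$ variables and scores with $\|\theta\|_\infty=1$ whose pruned level-$k$ relaxation satisfies*

$$V_\rho(\theta)-V(\theta)\ge c/q\qquad\text{for all }\rho\ge2^{-cn}.$$

*Moreover, all optimal messages satisfy $\|\delta\|_\infty\ge2^{cn}$.*

Appendix C contains the proof, and transfers the gap to the optimal values of $g$ and $g_\rho$. Pruning is NP-hard for these languages. The theorem says that soft constraints can fail even when the pruned tables are supplied for free.

### 4.1 Analysis

Consider a table on which $y_1+y_2=y_3$ holds. Consistent beliefs satisfy the same equation in expectation. A chain of such equations can double a quantity at each step, and hence magnify a small disagreement exponentially. An identity stating that two events coincide is harmless by comparison, since it only copies a probability from one place to another. We show that in a Taylor language all additive identities come from such copying.

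To state this, equip $D$ with all idempotent polymorphisms of $\Gamma$. The set $\mathcal Y$ and the pruned tables are closed under these operations, so they are finite *algebras*. A *congruence* of an algebra $Q$ is an equivalence relation $\eta$ respected by its operations. Its classes form the quotient algebra $Q/\eta$.

Let $W(Q)$ be the space of functions $u:Q\to\mathbb R$ that sum to zero on every class of every congruence other than equality. In particular, $W(Q)=\mathbb R$ when $|Q|=1$. We regard a function on $Q/\eta$ also as a function on $Q$.

**Theorem 4.3.** *Let $Q$ be a finite algebra with idempotent cyclic operations of arbitrarily large prime arity. Then*

$$\mathbb R^Q=\bigoplus_{\eta}W(Q/\eta),$$

*where $\eta$ ranges over all congruences of $Q$.*

Appendix A contains the proof. For $Q=\mathbb Z_2^n$ with its odd-arity sums, this is the Fourier expansion. In general the summands are not orthogonal, and the content of the theorem is their linear independence.

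Each summand depends only on the quotient algebra. Consequently, two linked clusters use the same coordinates for the functions that they share. In these coordinates $A^\top$ is the incidence operator of a graph whose edges may permute the vectors they carry. Small messages can then be found by routing along spanning trees.

Theorem 4.3 can also be applied to the exponentially large algebra $\mathcal Y$. Call a function on $D^n$ *$k$-local* if it depends on at most $k$ variables.

**Corollary 4.4.** *Fix a Taylor language and $k$. If a sum of $k$-local functions vanishes on $\mathcal Y$, then it is a sum of $2k$-local functions, each of which vanishes on $\mathcal Y$. Whether a given sum of rational-valued $k$-local functions vanishes on $\mathcal Y$ can be decided in polynomial time.*

Appendix A also proves this corollary. It covers rational polynomials of degree at most $k$ when $D\subset\mathbb Q$. In learning, it lets us test whether two weight vectors give the same score to every feasible output of an example.

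## 5 Algorithm

For a Taylor language, it suffices to add one preprocessing step to the method of Meshi et al. (2015). Define

$$w(\mu)=-\frac1{\lambda M}\sum_{m,\alpha,y_\alpha}\mu^{(m)}_\alpha(y_\alpha)\,\psi^{(m)}_\alpha(y_\alpha),\qquad \delta^{(m)}(\mu)=\frac1\rho A\mu^{(m)} .$$

The dual of the soft training problem maximizes

$$f_\rho(\mu)=\frac1M\sum_m\Big(\Delta^{(m)\top}\mu^{(m)}-\frac1{2\rho}\|A\mu^{(m)}\|_2^2\Big)-\frac\lambda2\|w(\mu)\|_2^2$$

over a product of simplices, one for each cluster of each example.

**Algorithm 1** Pruning followed by block-coordinate Frank–Wolfe

1. Compute the pruned tables using (F2).
2. Start each belief at the true output.
3. Repeat:
   - Choose a pair $(m,\alpha)$ uniformly at random.
   - Find the entry of $R_\alpha$ that maximizes $\big(\theta^{(m)}(w(\mu))-A^\top\delta^{(m)}(\mu)\big)_\alpha$.
   - Move $\mu^{(m)}_\alpha$ toward that entry, using exact line search on $f_\rho$.

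Pruning takes at most $q|D|^k$ feasibility tests per example. It does not depend on $w$, so it is done only once.

### 5.1 Convergence Rate

Write $\operatorname{gap}(\mu)=\max_s\nabla f_\rho(\mu)^\top(s-\mu)$, where $s$ ranges over the product of simplices. We use the following known bound.

**Theorem 5.1** (Lacoste-Julien et al., 2013, Theorem 2). *Consider block-coordinate Frank–Wolfe with $N$ blocks, total block curvature $C^\otimes$ and initial suboptimality $h_0$. For every $t\ge0$ there is $\hat t\le t$ such that*

$$\mathbb E\operatorname{gap}(\mu^{(\hat t)})\le \frac{6N(C^\otimes+h_0)}{t+1}.$$

Assume that $\|\psi^{(m)}_\alpha(y_\alpha)\|_2\le G$ and $0\le\Delta_\alpha^{(m)}(y_\alpha)\le L$, and that every relaxation has size at most $q$. Put $\Theta=L+G\sqrt{2qL/\lambda}$.

**Corollary 5.2.** *Fix a Taylor language and a cluster size $k$, and run Algorithm 1 with $\rho=\epsilon/(Cq^5\Theta^2)$. Among the first*

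$$O\left(\frac{q^2G^2}{\lambda\epsilon}+\frac{Mq^2L}{\epsilon}+\frac{Mq^7\Theta^2}{\epsilon^2}\right)$$

*iterates, there is one with $\mathbb E\,g(w(\mu))\le\min_w g(w)+\epsilon$.*

Appendix D contains the calculation. The corollary establishes polynomial convergence, and we have not tried to optimize its exponents.

## 6 Examples

**Common languages.** Label hierarchies, pairwise exclusions and Horn rules are preserved by the binary minimum. Clauses with two literals are preserved by the ternary majority. Parity checks are preserved by the ternary sum modulo 2. Theorem 4.1 applies to each of these families.

Languages containing the Boolean constraint "exactly one of three", or inequality on a set of three labels, are not Taylor. Theorem 4.2 applies to them. It concerns arbitrary instances, so restricted patterns such as bipartite matchings may still behave well.

**Messages must grow.** Join $2N$ variables in a path by equalities, and use the first-order relaxation. Give a fixed label $a$ the score $1$ on the first $N$ variables and $-1$ on the others. Then $V(\theta)=0$. Beliefs that choose $a$ on the first half and another label on the second half have score $N$ and violate one link. By (3), $\|\delta\|_\infty\ge N/2$. The best exponent in Theorem 4.1(a) therefore lies between 1 and 2.

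**Pruning cannot be omitted.** Take Boolean variables with $x_0=x'_0=0$ and

$$x_t\le x_{t-1}\vee x'_{t-1},\qquad x'_t\le x_{t-1}\vee x'_{t-1}\qquad(1\le t\le T).$$

These relations are preserved by the maximum, so the language is Taylor. Use the first-order relaxation, keep every tuple of each ternary relation, and let the score be $x_T$. Consistent beliefs are concentrated on zero, so the hard value is $0$.

Now give $x_t$ and $x_t'$ mean $2^{t-T}$ for $t\ge1$. In each factor of layer $t$, put mass $2^{t-1-T}$ on each of the tuples $(1;1,0)$ and $(1;0,1)$, and the rest on $(0;0,0)$. These beliefs have score $1$. They disagree only at layer $0$, by $O(2^{-T})$.

## 7 Conclusion and Future Work

We have classified the finite constraint languages for which all pruned relaxations with bounded clusters tolerate a polynomial penalty in place of exact agreement. They are exactly the Taylor languages. The condition that makes pruning efficient also makes the pruned problem well conditioned.

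Several questions remain. We do not know whether the factor $q^2$ in Theorem 4.1 can be reduced to $q$. Our constant $C$ comes from a finiteness argument, and its growth with $|D|$ and $k$ matters for large label sets and global factors. Finally, Theorem 4.2 concerns sufficiently large clusters. We have not classified the non-Taylor languages whose first-order relaxation is nevertheless well conditioned.

# Supplementary Material

## A Proof of Theorem 4.3

**The summands span.** By definition, $W(Q)$ is the orthogonal complement of the span of the functions that factor through a proper quotient. The congruences of $Q/\eta$ correspond to the congruences of $Q$ that contain $\eta$. The claim follows by induction on $|Q|$.

**The sum is direct.** Suppose that

$$\sum_\zeta f_\zeta=0,\qquad f_\zeta\in W(Q/\zeta), \tag{5}$$

and that not all terms are zero. Each space $W(Q/\zeta)$ has a rational basis, so we may take all $f_\zeta$ to be integer valued. Let $\eta$ be minimal under inclusion among the congruences with a nonzero term. Write $u=f_\eta$, viewed as a function on $Q/\eta$. Let $\zeta_1,\dots,\zeta_r$ be the other congruences with a nonzero term. Necessarily $r\ge1$.

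For each $j$ we construct a signed measure $v_j$ on $Q$ whose marginal on $Q/\eta$ is $u$ and whose marginal on $Q/\zeta_j$ is zero. Form a bipartite multigraph with the $\eta$-classes on one side and the $\zeta_j$-classes on the other. Each element of $Q$ is an edge joining its two classes. The connected components correspond to the classes of the congruence $\eta\vee\zeta_j$ generated by $\eta$ and $\zeta_j$.

By minimality, $\zeta_j\not\subseteq\eta$, so $\eta\vee\zeta_j$ strictly contains $\eta$. Since $u\in W(Q/\eta)$, it sums to zero on each component. In a connected bipartite graph, any prescribed vertex sums with equal totals on the two sides are realized by real edge weights, as one sees by removing the leaves of a spanning tree one at a time. This gives $v_j$.

Choose a prime $p>\max\{r,\sum_a u(a)^2\}$ for which $Q$ has an idempotent cyclic operation $t$ of arity $p$. Set $v_j=v_1$ for $r<j\le p$. Evaluate (5) at $t(z_1,\dots,z_p)$, multiply by $v_1(z_1)\cdots v_p(z_p)$, and sum over $z\in Q^p$.

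The value $f_{\zeta_j}(t(z))$ depends on $z_j$ only through its $\zeta_j$-class. Its contribution therefore vanishes when we sum over $z_j$. The value $f_\eta(t(z))$ depends only on the $\eta$-classes of the arguments. We are left with

$$0=\sum_{a\in(Q/\eta)^p}u(a_1)\cdots u(a_p)\,u\big(t(a_1,\dots,a_p)\big).$$

The summand is an integer and is invariant under rotating $a$. As in the necklace proof of Fermat's little theorem, every nonconstant tuple has an orbit of size $p$. Idempotence now gives

$$0\equiv\sum_{a\in Q/\eta}u(a)^{p+1}\equiv\sum_{a\in Q/\eta}u(a)^2\pmod p .$$

The last sum lies strictly between $0$ and $p$, a contradiction. ∎

### A.1 Proof of Corollary 4.4

Suppose that $F=\sum_\alpha f_\alpha(y_\alpha)$ vanishes on $\mathcal Y$, where $|\alpha|\le k$. Let $\eta_\alpha$ be the congruence of $\mathcal Y$ that identifies outputs agreeing on $\alpha$. By (F1) and Theorem 4.3, on $\mathcal Y$ we can write

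$$f_\alpha=\sum_{\eta\supseteq\eta_\alpha}f_{\alpha,\eta},\qquad f_{\alpha,\eta}\in W(\mathcal Y/\eta).$$

Directness gives $\sum_\alpha f_{\alpha,\eta}=0$ on $\mathcal Y$ for each $\eta$.

For each $\eta$ that occurs, fix a set $\alpha(\eta)$ of at most $k$ variables with $\eta\supseteq\eta_{\alpha(\eta)}$. Extend $f_{\alpha,\eta}$ to $D^n$ in two ways: as a function $f'_{\alpha,\eta}$ of $y_\alpha$, and as a function $f''_{\alpha,\eta}$ of $y_{\alpha(\eta)}$. Then

$$F=\sum_\alpha\Big(f_\alpha-\sum_\eta f'_{\alpha,\eta}\Big)+\sum_{\alpha,\eta}\big(f'_{\alpha,\eta}-f''_{\alpha,\eta}\big)+\sum_\eta\Big(\sum_\alpha f''_{\alpha,\eta}\Big).$$

Each expression in parentheses is $2k$-local and vanishes on $\mathcal Y$.

Thus $F$ vanishes on $\mathcal Y$ exactly when it lies in the span of the indicators of non-extendable assignments to at most $2k$ variables. These assignments can be listed using (F2). Membership in their span is a linear algebra problem of dimension $O(n^{2k})$. ∎

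## B Proof of Theorem 4.1

All implied constants in this section depend only on $|D|$ and $k$.

By (F1) and Theorem 4.3, a function $f$ on $R_\alpha$ has unique components $f_\eta\in W(R_\alpha/\eta)$. Put $|f|=\sum_\eta\|f_\eta\|_2$, with each norm taken on the corresponding quotient. Up to relabeling, there are finitely many sets of size at most $|D|^k$ equipped with a family of equivalence relations. Hence $|f|$ and $\|f\|_\infty$ are within constant factors of each other.

### B.1 Solving for the messages

**Lemma B.1.** *If $b$ is in the range of $A^\top$, then $b=A^\top\delta$ for some $\delta$ with $\|\delta\|_\infty=O\big(\sum_\alpha|b_\alpha|\big)$.*

*Proof.* Let $(\alpha,\beta)$ be a link. Since the tables are pruned, the restriction map $R_\alpha\to R_\beta$ is a surjective homomorphism. A congruence $\eta$ of $R_\beta$ pulls back to a congruence $\eta'$ of $R_\alpha$, and restriction induces an isomorphism $R_\alpha/\eta'\cong R_\beta/\eta$. This isomorphism identifies $W(R_\beta/\eta)$ isometrically with $W(R_\alpha/\eta')$.

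Form a graph whose vertices are the pairs $(\alpha,\eta)$, with $\eta$ a congruence of $R_\alpha$. For each link $(\alpha,\beta)$ and each congruence $\eta$ of $R_\beta$, add an edge $e$ from $(\beta,\eta)$ to $(\alpha,\eta')$. Let $\delta_e$ be the $\eta$-component of $\delta_{\alpha\beta}$. In these coordinates, $A^\top$ subtracts $\delta_e$ at the tail of $e$ and adds its isometric image at the head. We can therefore treat each connected component separately.

Fix a component and a rooted spanning tree, and let $Q$ be the quotient algebra at the root. Use the tree to identify all spaces in the component with $W(Q)$. Edge $e$ now contributes $-\delta_e$ at its tail and $U_e\delta_e$ at its head. Here $U_e$ is induced by an automorphism of $Q$, and $U_e=I$ on tree edges.

Let $\mathcal U$ be the set of distinct maps $U_e$, and let $b_v$ be the component of $b$ at the vertex $v$. Since $b$ is in the range of $A^\top$,

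$$\sum_v b_v\in\sum_{U\in\mathcal U}(U-I)W(Q).$$

There are only boundedly many possibilities for the pair $(W(Q),\mathcal U)$. So we can write

$$\sum_vb_v=\sum_{U\in\mathcal U}(U-I)x_U,\qquad \sum_U\|x_U\|_2=O\Big(\sum_v\|b_v\|_2\Big).$$

Place $x_U$ on one edge with map $U$, for each $U\ne I$. The remaining demands sum to zero and have total norm $O(\sum_v\|b_v\|_2)$. They can be met on the spanning tree, where each edge carries, up to sign, the total remaining demand below it.

Every edge now has a value of norm $O(\sum_v\|b_v\|_2)$. Each message $\delta_{\alpha\beta}$ is a sum of boundedly many such values. ∎

### B.2 Bounding the right-hand side

Let $\delta^0$ be any optimal messages. Let $\kappa_\alpha$ be the maximum of $(\theta-A^\top\delta^0)_\alpha$, and define

$$r_\alpha=\kappa_\alpha-(\theta-A^\top\delta^0)_\alpha\ge0 .$$

At a feasible output all messages cancel:

$$\sum_\alpha(A^\top\delta)_\alpha(y_\alpha)=0\qquad\text{for all }\delta\text{ and all }y\in\mathcal Y. \tag{6}$$

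Consequently, for $y\in\mathcal Y$,

$$\sum_\alpha r_\alpha(y_\alpha)=V(\theta)-\sum_\alpha\theta_\alpha(y_\alpha)\le2q\|\theta\|_\infty .$$

Every table entry extends to a feasible output, so $\|r_\alpha\|_\infty\le2q\|\theta\|_\infty$ for all $\alpha$.

We have $(A^\top\delta^0)_\alpha=\theta_\alpha+r_\alpha-\kappa_\alpha$. Delete from each message in $\delta^0$ its constant component, which is the component on the one-element quotient. This changes only the constant components of $A^\top\delta^0$, and sets them to zero. The result is a vector $b$ in the range of $A^\top$ with

$$|b_\alpha|\le|\theta_\alpha+r_\alpha|=O(q\|\theta\|_\infty).$$

Lemma B.1 gives $\delta$ with $A^\top\delta=b$ and $\|\delta\|_\infty=O(q^2\|\theta\|_\infty)$. On each cluster, $A^\top\delta$ and $A^\top\delta^0$ differ by a constant. These constants sum to zero by (6). Hence $\sigma(\delta)=\sigma(\delta^0)$, which proves (a).

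For (b), the minimax theorem gives

$$\min_{\mu'\in\mathcal S,\ A\mu'=0}\|\mu-\mu'\|_1=\max_{\|\theta\|_\infty\le1}\big(\theta^\top\mu-V(\theta)\big).$$

By (3) and (a), the right side is $O(q^2)\|A\mu\|_1$.

Finally, $\delta$ has at most $q|D|^k$ entries, so $\|\delta\|_2^2=O(q^5\|\theta\|_\infty^2)$. Part (c) follows from (4). ∎

## C Proof of Theorem 4.2

We construct a linear system that forces a certain sum to be zero. We then give consistent signed local measures under which the sum has mean one. Apart from exponentially small mass, these measures are supported on assignments that extend to true solutions. Finally, we transfer the system to $\Gamma$ and make the measures nonnegative.

Fix an integer $K\ge1$, to be chosen later, and put $\ell=20K$. The parameter $T$ tends to infinity. Implied constants may depend on $K$, $k$ and $\Gamma$, but not on $T$.

### C.1 A doubling network

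Let $\Lambda$ be the language on $\{-1,0,1\}$ with the relations $a+b=c$, $a=b$ and $a=0$, where addition is over the integers.

The network has layers $0,\dots,T$, each with $\ell$ nodes. Every node outside layer $T$ has two *out-ports*, labeled $0$ and $1$. Every node outside layer $0$ has one *in-port*. An edge joins every out-port in layer $t$ to every in-port in layer $t+1$.

There is a variable $x_v$ for each node and a variable $z_e$ for each edge. We require $x_v=0$ in layer $0$, and

$$\sum_{e\text{ at }P}z_e=x_v\qquad\text{for every port }P\text{ of every node }v. \tag{7}$$

We express (7) in $\Lambda$ by introducing variables for the partial sums in a fixed order. The instance has $\Theta(T)$ variables, and the zero assignment solves it.

Let $X_t$ be the sum of $x_v$ over layer $t$. Summing (7) gives $X_{t+1}=2X_t$. Hence $X_T=0$ holds for every *real* solution of the linear equations.

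Say that a node $v$ *owns* the variable $x_v$, the partial sums at its ports, and the variables of the edges at its out-ports. A *state* of $v$ is either *idle* or *active*. An active state includes a choice of one edge at each port of $v$.

A state assigns values to the variables that the node owns. In the idle state they are all zero. In an active state, $x_v$ and the chosen edges have value $1$, the other edges have value $0$, and the partial sums are computed from these values.

### C.2 Signed local measures

**Lemma C.1.** *For every set $U$ of at most $K$ nodes there is a signed measure $\nu_U$ on their joint states, with the following properties.*

1. *The measures have total mass $1$, are consistent under marginalization, and satisfy $\|\nu_U\|_1=O(1)$.*
2. *For each node $v$ in layer $T$, the active states have total $\nu_{\{v\}}$-mass $1/\ell$.*
3. *Outside a set of absolute mass $O(2^{-T})$, each joint state agrees with some solution of the instance on all variables owned by $U$.*

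*Proof.* A *pattern* $H$ is a set of nodes together with some edges among them. We only use patterns with at most $4K$ nodes.

For a positive integer $s$, let $F_s$ be a forest of $s$ complete binary trees with layers $0,\dots,T$, whose child edges are labeled $0$ and $1$. A homomorphism $H\to F_s$ must preserve layers and labeled edges. Let $\operatorname{inj}_s(H)$ count the injective homomorphisms. This number is zero if two edges of $H$ share a port.

*Weights.* Consider a connected layered graph whose first layer is $t$. A homomorphism to $F_s$ is determined by the image of one node in layer $t$, and it maps the whole graph into the subtree below that image. All these subtrees are isomorphic. So the number of homomorphisms is either always $0$ or always $2^ts$.

By Möbius inversion over identifications of nodes within layers, $\operatorname{inj}_s(H)$ is an integer combination of products of such numbers, with $O(1)$ terms and bounded coefficients. In particular, it is a polynomial in $s$. Evaluate this polynomial at $s=2^{-T}$, and define

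$$\operatorname{wt}(H)=\frac{\operatorname{inj}_{2^{-T}}(H)}{\prod_t\ell(\ell-1)\cdots(\ell-h_t+1)},$$

where $h_t$ is the number of nodes of $H$ in layer $t$. Since $2^ts\le1$, we have $\operatorname{wt}(H)=O(1)$. If $H$ meets layer $0$, every nonzero product contains the factor $s$, so $\operatorname{wt}(H)=O(2^{-T})$.

Let $P$ be a port of a node of $H$. We claim that

$$\operatorname{wt}(H)=\sum_{e\text{ at }P}\operatorname{wt}(H+e), \tag{8}$$

where $H+e$ includes the endpoints of $e$. If $H$ already has an edge at $P$, adding a different one gives weight zero, and (8) follows.

Otherwise, let $t$ be the layer that $P$ faces, and take an injective homomorphism $H\to F_s$. It determines a forest neighbor through $P$. If this neighbor is already in the image, the map is a homomorphism of $H+e$ for exactly one edge $e$ at $P$ between nodes of $H$. If not, then for each of the $\ell-h_t$ unused nodes of layer $t$, the map extends injectively for exactly one edge from $P$ to that node. The factor $\ell-h_t$ cancels the new factor in the denominator. This proves the identity for all positive integers $s$, and hence as a polynomial identity.

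*The measures.* For a joint state $\omega$ of $U$, let $H_\omega$ consist of the active nodes, their chosen edges and the endpoints of those edges. Let $U_0$ be the set of idle nodes. Define

$$\nu_U(\omega)=\sum_{Z\subseteq U_0}(-1)^{|Z|}\operatorname{wt}(H_\omega\cup Z).$$

Consider adding a node $v$ to $U$, and fix a term $\operatorname{wt}(H)$ of this sum. Applying (8) at each port of $v$ shows that its active states contribute $\operatorname{wt}(H\cup\{v\})$ in total. Its idle state contributes $\operatorname{wt}(H)-\operatorname{wt}(H\cup\{v\})$. Thus the measures are consistent. The empty pattern has weight $1$, and there are $O(1)$ joint states, so property 1 holds. Property 2 holds because $\operatorname{wt}(\{v\})=1/\ell$ in layer $T$.

*Extension to solutions.* The states for which $H_\omega$ meets layer $0$ have absolute mass $O(2^{-T})$. Take any other state with $\nu_U(\omega)\ne0$, and write $H=H_\omega$. No two edges of $H$ share a port. No idle node of $U$ lies in $H$, since otherwise the terms of $\nu_U(\omega)$ would cancel in pairs.

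Make a copy $H'$ of $H$ on fresh nodes outside $U\cup H$, in the same layers. Give the value $+1$ to the nodes and edges of $H$, and $-1$ to those of $H'$.

For each port $P$ of $H$ that has no edge in $H$, let $P'$ be its copy. Choose a further fresh node in the layer that they face, and one of its ports facing them. Give the edge between this port and $P$ the value $+1$, and the edge between this port and $P'$ the value $-1$. Set all other node and edge variables to zero. Including $U$, at most $4K+4K+12K=\ell$ nodes are used, so fresh nodes are always available.

Equation (7) holds at every port, and all nodes of layer $0$ have value zero. Each port has at most one edge of each sign, so all partial sums lie in $\{-1,0,1\}$. We have thus built a solution. Every port of an active node of $U$ already had its chosen edge in $H$, and no nonzero edge touches an idle node of $U$. The solution therefore agrees with $\omega$, which proves property 3. ∎

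### C.3 Transfer to $\Gamma$

Apply (F3) to $\Lambda$. Replace each variable of the network by a block of $d$ variables over $D$. Replace each constraint by its definition, with fresh auxiliary variables, and call the result a *gadget*. Add a shared variable $c_a$ for each $a\in D$, and replace every condition $y=a$ by the equality $y=c_a$.

This gives an instance of $\Gamma$ with $n=\Theta(T)$ variables. Let $k_0$ be $|D|$ plus the largest number of variables in a gadget. This number depends only on $\Gamma$. Fix $k\ge k_0$, choose $K=3k$, and consider the pruned level-$k$ relaxation.

Let $\chi$ be the indicator that $c_a=a$ for all $a$. Extend $\pi$ by zero outside $B$. Use the score

$$\sum_{v\text{ in layer }T}\chi\cdot\pi(\text{block of }x_v).$$

Each term is placed on the cluster formed by its block and the variables $c_a$. Then $\|\theta\|_\infty=1$.

*The hard value is zero.* Let $\mu\in\mathcal S$ satisfy $A\mu=0$. Assign to each network variable the mean of $\chi\cdot\pi(\text{its block})$ under $\mu$. Each gadget lies in a cluster together with all the $c_a$. Every entry of that cluster's table with $\chi=1$ satisfies the corresponding homogeneous equation. The means therefore form a real solution of the network's equations. By Section C.1, $\theta^\top\mu=0$.

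*Nearly consistent signed measures.* Encode assignments to the network as follows. Set $c_a=a$, and use a fixed preimage under $\pi$ for each value. In each gadget use a fixed witness, depending only on the values of the constraint's variables. If the constraint is violated, use arbitrary fixed values. Solutions are encoded as feasible outputs, so the new instance is feasible.

Each encoded variable depends on at most three network variables. Hence the assignment to a cluster is determined by the states of at most $K$ nodes. Pushing forward the measures of Lemma C.1 gives consistent signed measures on the sets $D^\alpha$. Their total score is $1$, by property 2.

In each cluster, move the mass of the exceptional states in property 3 to an arbitrary entry of $R_\alpha$. We obtain signed measures $\nu'_\alpha$ on the pruned tables, each of total mass $1$, with

$$\|\nu'_\alpha\|_1=O(1),\qquad \|A\nu'\|_2^2=O(q\,4^{-T}),\qquad \theta^\top\nu'\ge1-O(2^{-T}).$$

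*Making the measures nonnegative.* For each table entry, choose a feasible output that extends it. Let $\mu^0$ consist of the marginals of the uniform distribution on this list of outputs. Then $A\mu^0=0$ and $\theta^\top\mu^0=0$, and every entry of $\mu^0$ is at least $1/(q|D|^k)$.

For a small enough constant $c_1>0$ and $\tau=c_1/q$, the vector $\mu=(1-\tau)\mu^0+\tau\nu'$ therefore belongs to $\mathcal S$. For large $T$ and all $\rho\ge2^{-T}$,

$$\theta^\top\mu\ge\frac\tau2,\qquad \frac{\|A\mu\|_2^2}{2\rho}=O(\tau^2q\,2^{-T})\le\frac\tau8 . \tag{9}$$

Thus $V_\rho(\theta)-V(\theta)\ge\tau/4$. Applying (4) with $\rho=2^{-T}$ shows that all optimal messages satisfy $\|\delta\|_2^2\ge2^T\tau/2$. Since $n=\Theta(T)$ and $q=O(n^k)$, both claims of the theorem follow for a suitable $c>0$. ∎

**A gap in the training objective.** Take a scalar weight $w$, two examples, and $\lambda=1/2$. The first example has scores $w\theta$, and its true output encodes the zero solution. The second has one unconstrained variable and hinge loss $\max\{0,1-w\}$. Then

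$$2g(w)=\frac{w^2}2+\max\{0,1-w\},$$

which is minimized at $w=1$.

For $w\le1/2$ we have $g_\rho(w)\ge g(w)\ge g(1)+1/16$. For $w\ge1/2$, (9) gives $V_\rho(w\theta)\ge\tau/8$, so $g_\rho(w)\ge g(1)+\tau/16$. Hence $\min g_\rho-\min g=\Omega(1/q)$ for all $\rho\ge2^{-T}$.

## D Proof of Corollary 5.2

Let $w^*$ minimize $g$. Every relaxed loss is nonnegative and $g(0)\le qL$, so $\|w^*\|_2\le\sqrt{2qL/\lambda}$. All scores at $w^*$ are therefore bounded by $\Theta$ in absolute value. Theorem 4.1(c) and the choice of $\rho$ give

$$g_\rho(w^*)\le g(w^*)+\epsilon/2.$$

The gradient of $f_\rho$ with respect to $\mu^{(m)}$ is $\frac1M\big(\theta^{(m)}(w(\mu))-A^\top\delta^{(m)}(\mu)\big)$. Substitution gives

$$f_\rho(\mu)+\operatorname{gap}(\mu)=\frac\lambda2\|w(\mu)\|_2^2+\frac1M\sum_m\Big(\sigma^{(m)}(\delta^{(m)}(\mu))+\frac\rho2\|\delta^{(m)}(\mu)\|_2^2\Big),$$

where $\sigma^{(m)}$ is the function in (2) for the scores $\theta^{(m)}(w(\mu))$. The right side is at least $g(w(\mu))$. Weak duality gives $f_\rho(\mu)\le g_\rho(w^*)$. Therefore

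$$g(w(\mu))\le g(w^*)+\epsilon/2+\operatorname{gap}(\mu).$$

It remains to bound the quantities in Theorem 5.1. Two distributions are at $\ell_1$ distance at most $2$, and at squared Euclidean distance at most $2$. So a block that takes part in $j$ links has curvature at most $4G^2/(\lambda M^2)+2j/(\rho M)$. Summing over blocks gives

$$C^\otimes\le\frac{4qG^2}{\lambda M}+\frac{4q}\rho .$$

There are at most $Mq$ blocks. The initial value of $f_\rho$ is $0$ and its maximum is at most $qL$, so $h_0\le qL$. Theorem 5.1 now gives expected gap at most $\epsilon/2$ within the stated number of iterations. ∎
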